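# On the exact symmetry condition for positional coupling in periodic networks of polynomial growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents with two integrators, relative measurements and nonnegative positional gains on a periodic graph of polynomial growth. This covers strings with many neighbours, lattices with an arbitrary unit cell, and nilpotent Cayley graphs. Exactly two features of the positional coupling matter: its drift and its circulation. If either is nonzero, then for all periodic stable controllers some closed formation is unstable, and every network containing a ball of radius $R$ has gain at least exponential in $R$. If both vanish and the gains are scaled down, one filtered PD controller stabilizes all closed formations. In that case, one controller of infinite order also stabilizes every set of $N$ followers whose remaining neighbours are leaders, with gain polynomial in $N$ whatever the shape of the set. A truncation of order $O(\log N)$ suffices.

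## I. Introduction

A disturbance acting on one agent of a large formation may be amplified on its way to the others. For agents with two integrators and constant spacing, the amplification is exponential under predecessor following [2] and under bidirectional control with a fixed asymmetry [3], [4]. Martinec, Herman and Šebek [1] allowed unrelated front and rear controllers and traced the effect to their DC gains: on a path, the positional coupling has to be symmetric. They asked how this extends to other dynamics and other graphs, and treated graphs that contain a long path.

Related necessary conditions are known for strings with second neighbours [6] and with periodically arranged agents [7], [8]. They are derived on a ring, and their transfer to an open string rests on conjectures from [5]. Stability margins of nearest-neighbour lattices are studied in [9]. For general graphs, [10] proves instability when small Laplacian eigenvalues have too large an imaginary part. We know of no necessary and sufficient condition, even for general lattices, that allows independent velocity couplings and arbitrarily placed leaders.

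This paper gives such a condition for all periodic graphs of polynomial growth. The positional gains define a random walk, and the displacement of this walk must be *symmetric to second order*. On lattices this means zero drift, so that no single link needs to be symmetric. On other graphs there is one further obstruction, a mean signed area that we call circulation.

The main step towards sufficiency is Theorem 2. It shows that the positional Laplacian is almost self-adjoint on slow modes, uniformly over all placements of the leaders.

Several ingredients have a history. The circulation is the second-layer drift in limit theorems on nilpotent groups [11], [12]. The oscillator limit in Lemma 3 is familiar for self-adjoint Harper matrices [17]. Sector bounds for centred walks are known [13]. Lemma 5 follows Nash [14] and the entropy method of [15]. Lemma 6 is a rough probabilistic analogue of the two-phase estimate in [16], and the controller uses geometrically spaced lead terms as in [18].

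## II. Mathematical preliminaries

The agents occupy the vertex set $V$ of an infinite, connected, locally finite graph of polynomial growth, with distance $|x-y|$. A group $G$ acts freely by automorphisms, with finitely many orbits. By Gromov's theorem [19] we may pass to a subgroup of finite index and assume that $G$ is finitely generated, torsion-free and nilpotent. Its word length is $|g|$.

Balls of radius $r\ge1$ have cardinality comparable to $r^D$ for an integer $D\ge1$, and the Nash inequality
$$\|u\|_2^{2+4/D}\le C\|\nabla u\|_2^2\,\|u\|_1^{4/D}\tag{1}$$
holds [20]. Here $\nabla u$ lists the differences of $u$ along the edges. Positive constants $c,C$ may change from line to line and never depend on the formation.

Agent $x$ has the model $W_x(s)/s^2$ and one controller $C_{xy}$ for each neighbour $y$. With $K_{xy}=W_xC_{xy}$ and a disturbance $d_x$, its position obeys
$$s^2u_x=\sum_{y\sim x}K_{xy}(s)(u_y-u_x)+d_x.\tag{2}$$
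We abbreviate this as $(s^2+L(s))u=d$.

**Assumption 1.**

(a) $K_{gx,gy}=K_{xy}$ for all $g\in G$.

(b) $K_{xy}$ is analytic in $\operatorname{Re}s>0$, real for real $s$, and bounded by $C(1+|s|)$. As $s\to0$ it tends to a limit $a(x,y)\ge0$, the *positional gain*.

(c) The directed graph of links with $a>0$ is weakly connected, and its quotient by $G$ is strongly connected.

We choose the unit of time so that $\sum_ya(x,y)\le1/2$ and write $L=L(0)$. Then $P=I-L$ is a Markov matrix.

**Definition 1.** A *closed formation* is the quotient of (2) by a normal subgroup of finite index in $G$, such as a ring or a torus. It is *unstable* if $s^2+L(s)$ is singular on it for some $\operatorname{Re}s>0$.

An *anchored formation* is a finite set $\Omega\subset V$ of followers, all other agents being leaders with $u=0$. With $L_\Omega(s)$ the corresponding principal submatrix, its gain is
$$\Gamma(\Omega)=\sup_{\operatorname{Re}s>0}\|(s^2+L_\Omega(s))^{-1}\|.$$

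Fix an agent $o$. Start the chain $P$ at $o$, and let $\nu(g)$ be the probability that its first return to the orbit $Go$ is at $go$. By Assumption 1(c), $\nu$ has exponential tails and its support generates $G$.

**Definition 2.** An *area function* is a map $f:G\to\mathbb R$ with
$$f(gg')=f(g)+f(g')+\beta(g,g'),$$
where $\beta$ is bi-additive and alternating. The positional coupling is *symmetric to second order* if
$$\sum_g\nu(g)f(g)=0\quad\text{for every area function }f.\tag{3}$$
The sums with $\beta=0$ form the *drift*. When the drift vanishes, the remaining sums form the *circulation*.

Condition (3) is unchanged when $a$ is scaled. To explain its name, let $\mathcal I\subset\mathbb R[G]$ be the ideal spanned by the elements $g-1$. The algebra $\mathbb R[G]/\mathcal I^3$ is finite-dimensional, and the functions annihilating $\mathcal I^3$ are the quadratic polynomials on $G$. The formula $\beta(g,g')=f((g-1)(g'-1))$ shows that area functions are exactly the quadratic polynomials with $f(g^{-1})=-f(g)$. Hence (3) says that $\nu$ and its reflection $\nu^*(g)=\nu(g^{-1})$ agree modulo $\mathcal I^3$. The algebra is defined over $\mathbb Z$, so integer-valued area functions span all of them.

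## III. Growing waves under asymmetric coupling

### A. From closed formations to arbitrary boundaries

A linear time-invariant network *contains a ball* if the agents of that ball obey (2). The rest of the network is arbitrary.

**Lemma 1.** *Suppose that some closed formation is unstable. Then, for all large $R$ and every network containing a ball of radius $R$, some transfer function $d_x\mapsto u_y$ is unstable or has $\mathcal H_\infty$ norm at least $e^{cR}$.*

*Proof.* A left null vector at the unstable point $s_0$ lifts to a periodic function $v$ on $V$ with $v^{\mathsf T}(s_0^2+L(s_0))=0$ and $\max|v|=1$. After reducing $R$ by a constant, we may assume that $|v(x_0)|=1$ at the centre $x_0$. Let $T_y$ be the transfer function from $d_{x_0}$ to $u_y$, and suppose that all $\|T_y\|_\infty\le\Gamma$.

Put $r=\lfloor R/2\rfloor$. Multiply (2) by $v(x)$ and sum over $|x-x_0|\le r$. Only boundary terms remain, so
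$$1\le CR^D\max\{|T_y(s_0)|:\ r\le|y-x_0|\le r+1\}.$$
On a fixed segment far out on the positive real axis, (2) gives $|T_x|\le\frac12\max_{|y-x|\le1}|T_y|$ for all $x\ne x_0$ in the ball. Iterating, $|T_y|\le2^{1-r}\Gamma$ on this segment for the agents $y$ in the maximum above. The two-constants theorem gives $|T_y(s_0)|\le2^{\omega(1-r)}\Gamma$, where $\omega>0$ is the harmonic measure of the segment seen from $s_0$. Thus $\Gamma\ge cR^{-D}2^{\omega r}$. ∎

### B. Drift

Put $P_s=I-s^2-L(s)$. Define $\nu_s(g)$ by summing the products of the entries of $P_s$ over the same first-return paths that define $\nu(g)$. On a small half-disc $\mathbb U=\{|s|<s_1,\ \operatorname{Re}s>0\}$ these sums converge geometrically. Thus $\nu_s$ is analytic, and it tends to $\nu$ in an exponentially weighted $\ell^1$ norm as $s\to0$.

Iterating $\mathbf 1=P_s\mathbf 1+s^2\mathbf 1$ up to the first return gives
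$$1-\sum_g\nu_s(g)=\tau s^2(1+o(1)),\tag{4}$$
where $\tau>0$ is the mean return time.

Let $\rho$ be a finite-dimensional unitary representation of $G$ with finite image, and write $\rho(\nu_s)=\sum\nu_s(g)\rho(g)$. If $\rho(\nu_s)\xi=\xi\neq0$, then $u(go)=\langle\rho(g)\xi,\xi\rangle$ extends, by sums over paths stopped on $Go$, to a periodic solution of $P_su=u$. Hence, if no closed formation is unstable,
$$I-\rho(\nu_s)\ \text{ is invertible for all such }\rho\text{ and all }s\in\mathbb U.\tag{5}$$

**Lemma 2.** *Assume (5). For every homomorphism $\ell:G\to\mathbb Z$ we have $\sum\nu\ell=0$, and $s^{-1}\sum\nu_s\ell$ has a real limit as $s\to0$ nontangentially.*

*Proof.* Let $\ell\ne0$, $b(s)=\sum\nu_s\ell$ and $F(s,t)=1-\sum\nu_se^{it\ell}$. By (5), $F$ does not vanish for $t\in2\pi\mathbb Q$. As $t\downarrow0$,
$$t^{-1}F(\sqrt t\,\zeta,t)\to\tau\zeta^2-ib(0)$$
locally uniformly in $\operatorname{Re}\zeta>0$. If $b(0)\ne0$, the limit has a zero there, contrary to Hurwitz's theorem. So $b(0)=0$.

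Now $F(0,t)=vt^2/2+O(t^3)$ with $v=\sum\nu\ell^2>0$. Choose a small $t_0$ such that $F(0,\cdot)$ has no other zero in $|t|\le t_0$. After shrinking $\mathbb U$, the function $F(s,\cdot)$ has exactly two zeros $t_1,t_2$ in this disc, and they tend to $0$ with $s$. Neither is real, by Hurwitz's theorem and the density of $2\pi\mathbb Q$.

For real $s$, the function $y\mapsto F(s,iy)$ is real, positive at $0$ and negative at $\pm t_0$. Hence $\operatorname{Im}t_1>0>\operatorname{Im}t_2$ throughout $\mathbb U$, and $i/t_1$ and $-i/t_2$ are analytic with positive real parts. By the Julia–Wolff–Carathéodory theorem, $is/t_1$ and $-is/t_2$ have nontangential limits $c_1,c_2\in[0,\infty)$.

Factoring $(t-t_1)(t-t_2)$ out of $F$ and using (4) gives
$$t_1t_2=\frac{2\tau}{v}s^2(1+o(1)),\qquad b(s)=-\frac{iv}{2}(1+o(1))(t_1+t_2)+O(s^2).$$
The first relation gives $c_1c_2>0$. The second then gives $b(s)/s\to\frac v2(c_1^{-1}-c_2^{-1})$. ∎

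### C. Circulation

**Lemma 3.** *Assume (5). Then the circulation vanishes.*

*Proof.* Otherwise there is an integer-valued area function $f$ with $\kappa=\sum\nu f\ne0$. By Lemma 2 its form $\beta$ is nonzero. The normal form of an integral alternating form gives
$$\beta(g,g')=\sum_{k=1}^r m_k\big(p_k(g)q_k(g')-q_k(g)p_k(g')\big),$$
where the $m_k$ are positive integers and $v=(p,q):G\to\mathbb Z^{2r}$ is a surjective homomorphism. Let $b\in\mathbb R^{2r}$ be the limit of $s^{-1}\sum\nu_sv$. The matrix $\Sigma=\sum\nu\,vv^{\mathsf T}$ is positive definite.

*The representations.* Let $M$ be divisible by all $m_k$, and put $h=\pi/M$. On $\ell^2(\prod_k\mathbb Z/(M/m_k))$ define
$$\rho(g)\xi(j)=\exp\Big(ih\Big[f(g)+\sum_km_kq_k(g)\big(2j_k+p_k(g)\big)\Big]\Big)\,\xi(j+p(g)).$$
Direct multiplication shows that this is a unitary representation with finite image. Put
$$T_h(\zeta)=h^{-1}\big(I-\rho(\nu_{\sqrt h\zeta})\big).$$
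Below, $h\to0$ and $\zeta$ stays in a compact subset of $\operatorname{Re}\zeta>0$.

*The limit operator.* Using centred residues $j$, embed vectors isometrically in $L^2(\mathbb R^r)$ as step functions of $y=\sqrt h\,j$. Let
$$Z=(\partial/\partial y_1,\dots,\partial/\partial y_r,\ 2im_1y_1,\dots,2im_ry_r).$$
On the sample $\varphi_h$ of a fixed $\varphi\in C_c^\infty$, Taylor's formula gives
$$\rho(g)=1+\sqrt h\,v(g)\cdot Z+h\big(\tfrac12(v(g)\cdot Z)^2+if(g)\big)+O\big(h^{3/2}(1+|g|)^C\big).$$
By (4) and Lemma 2, $T_h(\zeta)\varphi_h\to T(\zeta)\varphi$ uniformly in $\zeta$, and likewise for the adjoints. Here
$$T(\zeta)=H-\zeta\,b\cdot Z+\tau\zeta^2-i\kappa,\qquad H=-\tfrac12Z^{\mathsf T}\Sigma Z.$$

The operator $H$ is a positive harmonic oscillator, with a Gaussian ground state of energy $E_0>0$. Completing the square,
$$T(\zeta)=-\tfrac12(Z+\zeta\Sigma^{-1}b)^{\mathsf T}\Sigma(Z+\zeta\Sigma^{-1}b)+\tau'\zeta^2-i\kappa,$$
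where $\tau'=\tau+\frac12b^{\mathsf T}\Sigma^{-1}b>0$. The shift of $Z$ is produced by a complex translation and multiplication by an exponential. Both operations preserve Gaussians. So $T(\zeta_0)$ has a Gaussian null vector when
$$\tau'\zeta_0^2=i\kappa-E_0.$$
Since $\kappa\ne0$, we can choose $\operatorname{Re}\zeta_0>0$.

The family $T(\zeta)H^{-1}$ is entire, differs from the identity by compact operators, and is invertible at $0$. By the analytic Fredholm theorem, $T(\zeta)$ is injective on a small circle around $\zeta_0$.

*Compactness.* Let $U_k$ be the unit shift of $j_k$, and let $U_{r+k}$ be multiplication by $e^{2ihm_kj_k}$. For a unit vector $\xi$ put $\mathcal E=h^{-1}\sum_k\|U_k\xi-\xi\|^2$. Each $U_k$ equals $\rho(g)$ for a fixed $g$, up to a scalar $1+O(h)$. Since the support of $\nu$ generates $G$,
$$\operatorname{Re}\langle(I-\rho(\nu))\xi,\xi\rangle=\tfrac12\sum\nu(g)\|\rho(g)\xi-\xi\|^2\ge ch\mathcal E-Ch^2.$$
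Repeated use of $AB-1=(A-1)+(B-1)+(A-1)(B-1)$ gives
$$\langle\rho(g)\xi,\xi\rangle=1+\sum_kv_k(g)\langle(U_k-1)\xi,\xi\rangle+O\big(h|g|^2(1+\mathcal E)\big).$$
The measure $\nu_{\sqrt h\zeta}-\nu$ has mass $O(h)$, first moments $O(\sqrt h)$ and absolute second moment $o(1)$. Therefore $\operatorname{Re}\langle T_h(\zeta)\xi,\xi\rangle\ge c\mathcal E-C$.

A bound on $\mathcal E$ controls both the difference quotients of $\xi$ and $\||y|\xi\|_2$. Unit vectors with bounded $\mathcal E$ therefore have a subsequence converging in $L^2$ to an element of the form domain of $H$.

*Conclusion.* Suppose that $\|T_h^{-1}\|$ were unbounded on the circle as $h\to0$. Compactness and the convergence of the adjoints would give a nonzero weak solution of $T(\zeta)\xi=0$ for some $\zeta$ on the circle. It would lie in the domain of $H$, contradicting injectivity.

So the inverses are bounded on the circle. By (5) and the maximum principle, they are bounded at $\zeta_0$ too. Hence $\|\varphi\|\le C\|T(\zeta_0)\varphi\|$ for all $\varphi\in C_c^\infty$. Cut-offs of the Gaussian null vector violate this inequality. ∎

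Lemmas 1–3 combine into the following theorem.

**Theorem 1.** *Under Assumption 1, suppose that the positional coupling is not symmetric to second order. Then some closed formation is unstable. For large $R$, every network containing a ball of radius $R$ has a transfer function $d_x\mapsto u_y$ that is unstable or has norm at least $e^{cR}$.*

## IV. Properties of the positional Laplacian

Throughout this section we assume (3). Let $\pi$ be the stationary distribution of $P$ on $V/G$, lifted to $V$. We work in $\ell^2(V,\pi)$, where $L^*$ is the Laplacian of the reversed walk. Put
$$E(u)=\operatorname{Re}\langle Lu,u\rangle=\tfrac12\sum\pi(x)a(x,y)|u(x)-u(y)|^2,\qquad J(u)=\operatorname{Im}\langle Lu,u\rangle.$$
By Assumption 1(c), $E(u)$ is comparable to $\|\nabla u\|_2^2$.

### A. The network without leaders

For functions on $G$, write $\mathsf R(g)u(g')=u(g'g)$ and $\partial_g=\mathsf R(g)-I$. We use the boundedness of second-order Riesz transforms on nilpotent groups, due to Alexopoulos [12]:

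*Let $\mu$ be a symmetric probability measure on $G$ whose support is finite, contains the identity and generates $G$. Put $\Delta=I-\mathsf R(\mu)$. For fixed $g,g'$,*
$$\|\partial_g\partial_{g'}u\|_2\le C\|\Delta u\|_2.\tag{6}$$

**Lemma 4.** *For conjugate exponents $1\le q,q'\le\infty$,*
$$|\langle Lu,v\rangle|\le C\|\nabla u\|_q\|\nabla v\|_{q'}\qquad(u\in\ell^q,\ v\in\ell^{q'}),\tag{7}$$
$$|J(u)|\le C\|Lu\|\,E(u)^{1/2}\qquad(u\in\ell^2).\tag{8}$$

*Proof.* We first reduce to the group. Let $Y=V\setminus Go$. The inverse $L_Y^{-1}=\sum_kP_Y^k$ is bounded on every $\ell^q$. Put $r=L_Y^{-1}(1_YLu)$ and $L_\nu=I-\mathsf R(\nu)$. Let $u_0,v_0$ be the restrictions to $Go$, viewed as functions on $G$. Then $L(u-r)$ vanishes on $Y$ and equals $L_\nu u_0$ on $Go$. Hence
$$\langle Lu,v\rangle=\pi(o)\langle L_\nu u_0,v_0\rangle+\langle r,L^*v\rangle.$$
The last term is at most $C\|Lu\|_q\|\nabla v\|_{q'}$. Also $\|Lu\|_q\le C\|\nabla u\|_q$ and $\|L_\nu u_0\|\le C\|Lu\|$. It is therefore enough to prove both bounds for $L_\nu$.

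For a word $g=g_1\cdots g_n$ in a finite symmetric generating set,
$$g-1=\sum_i g_1\cdots g_{i-1}(g_i-1)=\sum_i(g_i-1)g_{i+1}\cdots g_n.$$
Let $k\in\{2,3\}$. Apply the first identity $k-1$ times and the second once. This writes $g$ as an element of a fixed finite-dimensional space plus a remainder in $\mathcal I^k$, with all coefficients of total size $O(1+|g|^k)$.

Sum this expansion against a signed measure $m$ that has exponential tails and vanishes modulo $\mathcal I^k$. The finite-dimensional part then lies in $\mathcal I^k$ as well. So $\mathsf R(m)$ is a finite sum of operators
$$\partial_g\mathsf R(m')\partial_{g'}\quad(k=2),\qquad \partial_g\mathsf R(m')\partial_{g'}\partial_{g''}\quad(k=3),$$
with generators $g,g',g''$ and $m'\in\ell^1(G)$. Zero drift means that $1-\nu$ vanishes modulo $\mathcal I^2$. This proves (7).

By (3), $\nu\equiv(\nu+\nu^*)/2$ modulo $\mathcal I^3$. Keep the latter measure on a finite generating subset of its support containing the identity. By Carathéodory's theorem, replace the rest by finitely many atoms with the same image modulo $\mathcal I^3$, and symmetrize. We obtain a measure $\mu\equiv\nu$ to which (6) applies. Thus $L_\nu=\Delta+B$, where
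$$|\langle Bu,v\rangle|\le C\|\Delta u\|\,\|\Delta^{1/2}v\|.\tag{9}$$

It remains to show that $\|\Delta u\|\le C\|L_\nu u\|$. Split $u=u_-+u_+$ by the spectral projections of $\Delta$ below and above $\epsilon$. Pair $L_\nu u$ with $u_+$, and use (9) together with $\operatorname{Re}L_\nu\ge c\Delta$. This gives
$$\|\Delta u_+\|\le2\|\Delta^{1/2}u_+\|\le C\epsilon^{-1/2}\|L_\nu u\|+C\|\Delta u_-\|.$$
Pairing with $\Delta u_-$ gives
$$\|\Delta u_-\|\le\|L_\nu u\|+C\epsilon^{1/2}\|\Delta u\|.$$
The constants do not depend on $\epsilon$, so a small $\epsilon$ proves the claim. Now (9) with $v=u$ gives (8). ∎

**Lemma 5.** *Let $Y_t$ be the continuous-time walk with semigroup $e^{-tL}$. For $t\ge1$,*
$$\mathbb E_x|Y_t-x|\le C\sqrt t,\qquad \sum_y|e^{-tL}(x,y)-e^{-tL}(x',y)|\le\frac{C|x-x'|}{\sqrt t}.$$

*Proof.* Let $p=p_t(x,\cdot)$ be the density of $Y_t$ with respect to $\pi$. Put $m(t)=\mathbb E_x|Y_t-x|$ and $S(t)=-\sum\pi p\log p$. Inequality (1), applied to the semigroups of $L$ and $L^*$, gives $p\le Ct^{-D/2}$. Together with the volume bound and Gibbs' inequality, this yields
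$$\tfrac D2\log t-C\le S(t)\le D\log(1+m(t))+C.$$

From $\log z\ge2(1-z^{-1/2})$ we get $S'\ge2E(\sqrt p)\ge c\|\nabla p\|_1^2$. From (7), applied to truncations of the distance, we get $|m'|\le C\|\nabla p\|_1$.

Put $\varrho=S/D-\frac12\log t+C_0$, with $C_0$ chosen so that $\varrho\ge0$. Then
$$m'\le C\Big(\frac1{2t}+\varrho'\Big)^{1/2}\le C\Big((2t)^{-1/2}+(t/2)^{1/2}\varrho'\Big).$$
Integration by parts gives $m\le C\sqrt t(1+\varrho)$, whereas $1+m\ge c\sqrt t\,e^{\varrho}$. So $\varrho$ is bounded, which proves the first claim.

The same argument applies to $L^*$, whose densities are $p_t(\cdot,y)$. Their entropies increase by at most $C$ between $t/2$ and $t$. Let $y_i$ represent the orbits. At some time $t'\in[t/2,t]$ we therefore have
$$\sum_i\|\nabla p_{t'}(\cdot,y_i)\|_1\le C/\sqrt t.$$
By $G$-invariance, this bounds $\sum_y|p_{t'}(x,y)-p_{t'}(x',y)|$ for adjacent $x,x'$. Total variation distance does not increase with time, and the triangle inequality finishes the proof. ∎

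### B. Arbitrary sets of leaders

Fix a finite $\Omega\subset V$ and let $k_t=e^{-tL_\Omega}$, extended by zero. The next lemma says that nearby rows of $k_t$ are almost proportional, however irregular $\Omega$ is.

**Lemma 6.** *There is $\sigma>0$, independent of $\Omega$, such that for $t\ge1$*
$$\min_{0\le\theta\le1}\|\theta k_t(x,\cdot)-(1-\theta)k_t(x',\cdot)\|_1\le C(1+|x-x'|)\,t^{-\sigma}.$$

*Proof.* By the minimax theorem, the left side is the maximum of $\min\{w_t(x),-w_t(x')\}$ over real $w$ with $|w|\le1$, where $w_t=k_tw$. We may assume $w_t(x)>0>w_t(x')$.

Run independent unkilled walks $Y,Y'$ from $x,x'$. Let $t_0=0$ and $t_j=A^{2j}$ for $j\ge1$, where $A\ge2$. Say that the pair *survives step $j$* if
$$w_{t-t_i}(Y_{t_i})>0>w_{t-t_i}(Y'_{t_i})\quad\text{for all }i\le j.$$
Iterating $w_{t'+t''}^{\pm}\le e^{-t'L}w_{t''}^{\pm}$ shows that $|w_t(x)w_t(x')|$ is at most the probability of surviving all steps with $t_j\le t$.

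Put $X_j=|Y_{t_j}-Y'_{t_j}|/A^j$. To survive the next step, the two walks must land in two given disjoint sets. By Lemma 5, this has conditional probability at most $\frac12+C_1X_j/A$. The conditional mean of $X_{j+1}$ is at most $X_j/A+C_1$.

Let $\Phi_j=4C_1+X_j$ if the pair survives step $j$, and $\Phi_j=0$ otherwise. On survival of step $j$, for a large fixed $A$,
$$\mathbb E[\Phi_{j+1}\mid\text{past}]\le3C_1+(4C_1^2+1)X_j/A\le\tfrac34\Phi_j.$$
The survival probability is therefore at most $C(1+|x-x'|)t^{-2\sigma}$ for some $\sigma>0$. Taking the square root proves the lemma. ∎

**Theorem 2.** *Under Assumption 1 and (3), there are $\delta_0\in(0,\frac12]$ and $C$ such that, for every finite $\Omega\subset V$ and every unit vector $u$ supported on $\Omega$,*
$$|\operatorname{Im}\langle L_\Omega u,u\rangle|\le C\|L_\Omega u\|^{1+\delta_0}.\tag{10}$$

*Proof.* Put $\lambda=\|L_\Omega u\|\le1$, so that $E(u)\le\lambda$. For an integer $n\ge1$, let $\Pi$ be the set of pairs $(x,x')$ lying within distance $5n$ of each other and of $V\setminus\Omega$. Joining each point to a nearest leader gives
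$$\sum_\Pi\big(|v(x)|^2+|v(x')|^2\big)\le Cn^CE(v)\tag{11}$$
for all $v$ supported on $\Omega$.

*Step 1: near the leaders, the phase of $u$ is locally almost constant.* We show that, for some $\eta\in(0,1)$,
$$\sum_\Pi\big|\operatorname{Im}u(x)\overline{u(x')}\big|\le Cn^C\lambda^{1+\eta/2}.\tag{12}$$

Let $\psi_t=(k_t|u|^{3/2})^{2/3}$. By stationarity of $\pi$, with $A=\psi_t(x)^{1/2}$ and $B=\psi_t(y)^{1/2}$,
$$-\frac d{dt}\|\psi_t\|^2=\frac13\sum\pi(x)a(x,y)(A^4-4AB^3+3B^4)\ge\frac23E(\psi_t).$$
The inequality holds because $A^4-4AB^3+3B^4=(A-B)^2(A^2+2AB+3B^2)$. Hence, for any $T\ge1$, some $t\in[T,2T]$ satisfies $E(\psi_t)\le C/T$.

Put $v=k_tu$, so that $|v|\le\psi_t$. Consider a pair in $\Pi$. By Lemma 6, after exchanging $x$ and $x'$ if necessary,
$$k_t(x,\cdot)=\vartheta k_t(x',\cdot)+r,\qquad 0\le\vartheta\le1,\quad\|r\|_1\le CnT^{-\sigma}.$$
Since $\vartheta$ is real and $|r|\le k_t(x,\cdot)+k_t(x',\cdot)$, Hölder's inequality gives
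$$\big|\operatorname{Im}v(x)\overline{v(x')}\big|\le\Big|\sum_yr(y)u(y)\Big|\,\psi_t(x')\le C\|r\|_1^{1/3}\big(\psi_t(x)^2+\psi_t(x')^2\big).$$
By (11), the sum of these terms is at most $Cn^CT^{-1-\sigma/3}$.

The contraction $k_t$ commutes with $L_\Omega$. Thus $E(v)\le\lambda$, $\|u-v\|\le t\lambda$ and $E(u-v)\le2t\lambda^2$. By (11) and Cauchy–Schwarz, replacing $v$ with $u$ changes the sum by at most $Cn^CT^{1/2}\lambda^{3/2}$. The choice $T=\lambda^{\eta-1}$ with small $\eta$ proves (12).

*Step 2: smoothing.* Let
$$A_n=\frac1n\sum_{k<n}P^k,\qquad Q_n=\frac1n\sum_{k<n}\sum_{j<k}P^j.$$
Then $LA_n=(I-P^n)/n$, $LQ_n=I-A_n$ and $\|Q_n\|\le n$. For any unit vector $v$, it follows that $E(A_n^*v)\le2/n$ and $E(Q_n^*v)\le2n$. By (7) and duality,
$$\|LA_nu\|\le C(\lambda/n)^{1/2},\qquad\|u-A_nu\|\le C(n\lambda)^{1/2}.$$
Consequently,
$$E(A_nu)\le|\langle LA_nu,u\rangle|+C\lambda\le CE(A_nu)^{1/2}\lambda^{1/2}+C\lambda,$$
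so $E(A_nu)\le C\lambda$.

Write $u=u_1+u_2$, where
$$u_1=A_nu+Q_nL_\Omega u,\qquad u_2=Q_n(1_{V\setminus\Omega}Lu).$$
By (8),
$$|J(u_1)|\le C\big((\lambda/n)^{1/2}+\lambda\big)\big(\lambda^{1/2}+n\lambda\big)\le C\lambda\big(n^{-1/2}+n\lambda^{1/2}\big).$$
The remaining part is
$$J(u)-J(u_1)=\operatorname{Im}\big(\langle Lu,u_2\rangle+\langle Lu_2,u\rangle-\langle Lu_2,u_2\rangle\big).$$
All matrices involved are real, and $Q_n$ has range less than $n$. So this is a linear combination of the numbers $\operatorname{Im}u(x)\overline{u(x')}$, $(x,x')\in\Pi$, with coefficients at most $Cn^C$. By (12),
$$|J(u)|\le C\lambda\big(n^{-1/2}+n^C\lambda^{\eta/2}\big).$$
Take $n=\lceil\lambda^{-c}\rceil$ with a small $c>0$. ∎

## V. Implications for string stability

Let $\lambda_\Omega$ be the minimum of $E$ over unit vectors supported on $\Omega$. By (1), $\lambda_\Omega\ge cN^{-2/D}$ when $|\Omega|=N$.

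Let the vehicle factors $W_x$ be $G$-invariant, real rational, proper and stable, with $W_x(0)\ne0$. They may have unstable zeros. With one factor for each orbit, put
$$W(s)=\frac1{1+s}\prod_i\frac{W_i(s)}{W_i(0)},\qquad \chi_k(z)=1+z+\sum_{j=1}^k\frac{4^{-j\delta}z}{z+2^{-j}}\quad(0\le k\le\infty).$$
We choose the controllers so that
$$K_{xy}(s)=a(x,y)\,\gamma\,\chi_k(s/\epsilon)\,W(s),\qquad\gamma=\Lambda\epsilon^2.\tag{13}$$
Each $C_{xy}=K_{xy}/W_x$ is stable and proper, and the positional gains are $\gamma a$. For $k=0$ it is a filtered PD controller.

**Theorem 3.** *Let the nonnegative periodic gains $a$ satisfy Assumption 1(c) and be symmetric to second order, and let $0<\delta\le\delta_0$. If $\Lambda$ is large enough and then $\epsilon$ is small enough, the controllers (13) have the following properties.*

*(a) For $k=0$, no closed formation has a pole in $\operatorname{Re}s\ge0$ other than $s=0$.*

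*(b) For $k=\infty$, every anchored formation with $N$ followers is stable, and*
$$c\lambda_\Omega^{-1}\le\Gamma(\Omega)\le C\lambda_\Omega^{-1-\delta}\le CN^{(2+2\delta)/D}.$$
*The same holds, with the same constants, for every finite $k\ge C+\log_2N$.*

*Proof.* Let $\mathcal L$ be the positional Laplacian of the formation. Put $\alpha=\frac12$ in case (a) and $\alpha=\delta$ in case (b). Then $\|\mathcal L\|\le1$, and for unit vectors $u$,
$$|\arg\langle\mathcal Lu,u\rangle|\le\theta_0<\frac\pi2,\qquad|\operatorname{Im}\langle\mathcal Lu,u\rangle|\le C\|\mathcal Lu\|^{1+\alpha}.\tag{14}$$
In case (b) this follows from (7) and (10). In case (a), lift $u$ to $V$, cut it off along a Følner sequence of the period subgroup, and apply (7) and (8). After division by the volume, the boundary terms vanish in the limit.

With $z=s/\epsilon$, the closed-loop matrix is
$$\epsilon^2\big(z^2+\Lambda\chi_k(z)W(\epsilon z)\mathcal L\big).$$
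In $\operatorname{Re}z\ge0$ we have $|\chi_k|\ge1$ and $\chi_k(z)=z+O(1)$, uniformly in $k$. Put $\theta_1=(\pi/2-\theta_0)/3$. Choose $z_1\ge1$ such that, for $|z|\ge z_1$,
$$|\chi_k|\le2|z|,\qquad|\arg(z^2/\chi_k)|\le\pi/2+\theta_1.$$
Let $z_2=\max(z_1,4\Lambda\|W\|_\infty)$.

*High frequencies.* For $|z|\ge z_2$ the term $z^2$ dominates, and the inverse is uniformly bounded.

For $|z|\le z_2$ we have $W(\epsilon z)=1+O(\epsilon|z|)$. When $\epsilon$ is small, it therefore suffices to bound $(\mathcal L+w)^{-1}$, where
$$w=\frac{z^2}{\Lambda\chi_k(z)W(\epsilon z)}.$$

*Intermediate frequencies.* For $z_1\le|z|\le z_2$ and small $\epsilon$, we have $|\arg(-w)|\ge\theta_0+\theta_1$ and $|w|\ge c$. The first part of (14) bounds the inverse.

*Low frequencies.* Let $0<|z|\le z_1$. In case (b), assume for now that $|z|\ge2^{-k}$. By conjugation we may take $\arg z\in[0,\pi/2]$. Every term of $\chi_k$ then has its argument in $[0,\arg z]$.

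If $\arg z\ge\pi/4$, then $\operatorname{Im}\chi_k\ge c|z|^{2\alpha}$. In case (a), or when $|z|\ge1/2$, this comes from the term $z$. Otherwise it comes from a term with $2^{-j}$ comparable to $|z|$. It follows that, for small $\epsilon$ and any $\arg z$,
$$|\arg w|\le\pi-c|z|^{2\alpha},\qquad c|z|^2/\Lambda\le|w|\le2|z|^2/\Lambda,$$
with $c$ independent of $\Lambda$.

If a unit vector satisfies $\|(\mathcal L+w)u\|\le|w|$, then $\|\mathcal Lu\|\le2|w|$. By (14),
$$\|(\mathcal L+w)u\|\ge\operatorname{dist}(-w,[0,\infty))-C|w|^{1+\alpha}\ge(c-C\Lambda^{-\alpha})|w||z|^{2\alpha}.$$
For a large fixed $\Lambda\ge4$, this gives
$$\|(\mathcal L+w)^{-1}\|\le C|z|^{-2-2\alpha}.\tag{15}$$
This proves (a).

In case (b), the condition on $k$ ensures that $4^{-k}\le\lambda_\Omega$. For $|z|^2\ge\lambda_\Omega$ we use (15). For $|z|^2\le\lambda_\Omega$ we have $|w|\le\lambda_\Omega/2$, so the inverse has norm at most $2/\lambda_\Omega$. This proves stability and the upper bound.

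For the lower bound, take a unit vector with $E(u)=\lambda_\Omega$ and put $v=L_\Omega^{-1}u$. By (7),
$$1=\langle Lv,u\rangle\le C\big(E(v)\lambda_\Omega\big)^{1/2}\le C\big(\|v\|\lambda_\Omega\big)^{1/2}.$$
So the static gain is at least $c/\lambda_\Omega$. ∎

The lower bound involves only the positional gains. No other controller with these gains can therefore improve the exponent of $\lambda_\Omega^{-1}$ by more than the arbitrarily small number $\delta$. Since $\lambda_\Omega\to0$ on growing balls, a size-independent bound on $\Gamma$ is impossible.

Theorems 1 and 3 together give the main result.

**Corollary 1.** *Fix nonnegative periodic gains $a$ satisfying Assumption 1(c) and vehicle factors as above. Consider controllers that satisfy Assumption 1 and whose positional gains are a positive multiple of $a$. The following are equivalent:*

1. *The positional coupling is symmetric to second order.*
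2. *For some controllers, no closed formation is unstable.*
3. *For some controllers, the gain of anchored balls is subexponential in the radius.*
4. *For some controllers, the gain of all anchored formations is bounded by one polynomial in the number of followers.*

In particular, (3) does not depend on the base agent $o$.

## VI. Particular topologies

*Strings and lattices.* For $G=\mathbb Z^D$, the form $\beta$ is both symmetric and alternating, so it vanishes and only the drift remains. Place the agents periodically in $\mathbb R^D$. The expected occupation of the orbits during one excursion is proportional to $\pi$, so (3) becomes
$$\sum_{x\in V/G}\pi(x)\sum_ya(x,y)(y-x)=0.$$
For identical nearest-neighbour agents on a line, this is the condition of [1]. For a periodic nearest-neighbour string, it is the equality of the products of front and rear gains found in [8]. It also admits couplings with no reciprocal link at all, such as weight $2$ on offset $-1$ and weight $1$ on offset $+2$.

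*The Heisenberg lattice.* Give $\mathbb Z^3$ the product $(p,q,r)(p',q',r')=(p+p',q+q',r+r'+pq')$. Use equal positive gains along $(\pm1,0,0)$ and $(0,\pm1,0)$, and unequal gains along $(0,0,\pm1)$. The drift is zero, but the area function $r-pq/2$ has a nonzero mean. By Theorem 1, no periodic velocity coupling repairs this network.

*Designs that use only the local pattern.* Take any finite graph with strongly connected positional gains, where every edge has a positive gain in at least one direction. Suppose that controllers satisfying Assumption 1(b) must stabilize all its finite connected covering graphs. These are the connected finite networks that look locally like the given one. This is possible, after scaling the gains, exactly when
$$\pi(x)a(x,y)=\pi(y)a(y,x)\quad\text{on every edge.}$$
On a tree the equality is automatic. Otherwise, apply Theorem 1 to the maximal abelian cover. Its drift is a positive multiple of the homology class of the current $\pi(x)a(x,y)-\pi(y)a(y,x)$, and on a graph this class vanishes only if the current does. Conversely, the equality makes $L$ self-adjoint on every cover. Then (14) holds with $\alpha=\frac12$, and the proof of Theorem 3(a) applies.

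## VII. Conclusions

For nonnegative positional gains on periodic graphs of polynomial growth, the symmetry condition of [1] is replaced by the vanishing of drift and circulation. If this fails, periodic stable controllers cannot avoid instability or exponential amplification, whatever the boundary. If it holds, suitably scaled controllers give polynomial gain for every anchored formation.

The sufficiency result has two limits. It does not cover free boundaries, at which agents drop their missing links. For arbitrary leader sets it also uses a controller of infinite or logarithmic order. A filtered PD controller would suffice if (10) held with $\delta_0=1/2$, which we have not proved.
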